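\documentclass[12pt]{article}

\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amssymb}
\usepackage{natbib}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newenvironment{proof}[1][Proof]{\noindent\textbf{Proof of #1.} }{\ \rule{0.5em}{0.5em}\par\vspace{.4cm}}

\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\abs}[1]{\left\lvert#1\right\rvert}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}

\begin{document}

\title{Outsiders of the enlarged simplicial depth: distribution-free rates in every dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
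A new observation may receive sample simplicial depth zero, and then it can be neither ranked nor classified. The simplex enlarged $\sigma$-simplicial depth was proposed as a remedy, with no guarantee on how large $\sigma$ has to be. We study the largest probability, over all distributions on $\R^p$, that a new observation has depth zero with respect to a sample of size $n$. For fixed $p\geq2$ and $1<\sigma\leq2$, it is of exact order $\min\{1,(\sigma-1)^{-(p-1)/2}/n\}$. For growing $p$ and $2\leq\sigma\leq p+2$, the sample size that is necessary and sufficient to make it small is $\exp(p^{1+o(1)}/\sigma)$. This rests on a new geometric theorem, proved by Fourier analysis: among any $\exp(m\,p^{o(1)})$ points of $\R^p$, one has all its barycentric coordinates at least $-1/m$ in a simplex spanned by the others. \\

\noindent \textbf{Keywords}: Barycentric coordinates, curse of dimensionality, multivariate statistical data depth, outsiders, sample complexity, simplicial depth.
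\end{abstract}

\section{Introduction}
\label{section:introduction}

A statistical data depth ranks the points of $\R^p$ by their centrality with respect to a distribution $P$ \citep{Zuo-2000}. For the simplicial depth of \citet{Liu-1990}, the sample depth of a point is the proportion of the simplices spanned by the data that contain it. Every point beyond the convex hull of the data thus gets the value zero. Points of depth zero are known as outsiders \citep{Lange-2014}, and depth based classifiers \citep{Li-2012} have no information on them. To overcome this, \citet{Francisci-2019} dilate each simplex by a factor $\sigma$ about its centroid $\bar x$,
\begin{equation*}
\triangle_\sigma[x_1,\dots,x_{p+1}]:=\conv\{\bar x+\sigma(x_i-\bar x): i=1,\dots,p+1\}.
\end{equation*}
For independent draws $X_1,\dots,X_n$ from $P$, with $n\geq p+1$, their sample simplex enlarged $\sigma$-simplicial depth is
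\begin{equation*}
d_{\triangle_\sigma,n}(x;P):=\binom{n}{p+1}^{-1}\sum_{1\leq i_1<\dots<i_{p+1}\leq n}\mathbf{I}(x\in\triangle_\sigma[X_{i_1},\dots,X_{i_{p+1}}]).
\end{equation*}
The choice $\sigma=1$ returns the simplicial depth. Remedies for the halfspace depth are given in \citet{Einmahl-2015} and \citet{Nagy-2021}.

The enlarged depth still vanishes outside a bounded set. \citet{Francisci-2019} note that a given point gets positive depth once $\sigma$ is large enough, and they select $\sigma$ from the data. This leaves open how much enlargement, and how many data, it takes to remove the outsiders. Their uniform consistency theorem does not settle this, since an additive error does not separate a small depth from a zero depth. The relevant quantity is
\begin{equation}\label{Omega}
\Omega_n(p,\sigma):=\sup_P\ \mathbb{P}\bigl(d_{\triangle_\sigma,n}(X_0;P)=0\bigr),
\end{equation}
where $X_0$ is a further independent draw from $P$ and the supremum runs over all distributions on $\R^p$. Without enlargement there is no guarantee at all: the uniform distribution on a sphere gives $\Omega_n(p,1)=1$ for all $n$ and $p\geq2$. Even for the uniform distribution on a ball, most new observations are outsiders unless $n$ is at least exponential in $p$ \citep{Elekes-1986}.

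We show that $\Omega_n(p,\sigma)$ is of order $1/n$ for every $\sigma>1$, and we find the sample size at which it becomes small.
\begin{center}
\begin{tabular}{lll}
Enlargement & Necessary and sufficient sample size & \\
\hline
$1<\sigma\leq 2$, $p$ fixed & of order $(\sigma-1)^{-(p-1)/2}$ & Theorem \ref{theorem:fixed}\\
$2\leq\sigma\leq p+2$ & $\exp(p^{1+o(1)}/\sigma)$ & Theorem \ref{theorem:high}\\
$\sigma\geq p+2$ & of order $p$ & Proposition \ref{proposition:large}
\end{tabular}
\end{center}
The second line is the main result. Up to the factor $p^{o(1)}$, enlarging by $\sigma$ divides the dimension by $\sigma$.

We know of no earlier bound on \eqref{Omega}. The closest results are of three kinds. First, a compact set lies in the $(p+2)$-fold enlargement of its largest inscribed simplex \citep[see][]{Lassak-2011}, and this yields the upper bound in the third line. Second, there is a large literature on convex hulls. It includes the probability that a random hull contains a given point \citep{Hayakawa-2023} and the approximation of convex bodies by polytopes, both fine \citep{Dudley-1974,Bronshtein-1975} and coarse \citep{Barvinok-2014,Huang-2026}. We adapt the method of fine approximation to obtain the first line. Coarse approximation does not give the second line, because it dilates the whole hull about one center. That bounds the sum of the negative barycentric coordinates, whereas here each of them has to be small and only $p+1$ vertices may be used. Third, \citet{Dadush-2025} prove that more than $\pi p^4\kappa$ pairwise non-parallel vectors of $\R^p$, $p\geq4$, have a minimal linear dependence in which some two coefficients differ by a factor larger than $\kappa$; see also \citet{Kroeker-2026}. We need a dependence in which one coefficient dominates all the others of its sign, and for this the threshold turns out to be exponential in the ratio.

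Section \ref{section:free} is devoted to the underlying problem on finite point sets. Section \ref{section:outsiders} derives the bounds on \eqref{Omega} and their consequences for the choice of $\sigma$. Section \ref{section:concluding} discusses what remains open. All proofs are collected in the supplementary material. Throughout, $c$ and $C$ are positive absolute constants, $c_p$ and $C_p$ are positive constants that depend only on $p$, and their values may change between occurrences.

\section{Sets with no point in an enlarged simplex}
\label{section:free}

We begin by expressing the enlargement in barycentric coordinates. In the rest of the paper, $\sigma>1$ and $\delta>0$ are related by
\begin{equation*}
\delta=\frac{\sigma-1}{p+1}.
\end{equation*}

\begin{proposition}\label{proposition:barycentric}
A point $x$ belongs to $\triangle_\sigma[x_1,\dots,x_{p+1}]$ if and only if $x=\sum_i\lambda_ix_i$ for some $\lambda_1,\dots,\lambda_{p+1}\geq-\delta$ with $\sum_i\lambda_i=1$.
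\end{proposition}

\begin{definition}\label{definition:free}
A point of $\R^p$ is \emph{$\delta$-covered} by $F\subset\R^p$ if it is an affine combination of at most $p+1$ distinct points of $F$ with all coefficients at least $-\delta$. A finite set $F$ is \emph{$\delta$-free} if no $x\in F$ is $\delta$-covered by $F\setminus\{x\}$. We denote by $H(p,\delta)$ the supremum of the cardinalities of the $\delta$-free subsets of $\R^p$.
\end{definition}

For $\delta=0$ this notion reduces to convex position, which puts no limit on the cardinality when $p\geq2$. The next proposition gathers what we can obtain from classical tools: simplices of maximal volume, the packing argument of \citet{Dudley-1974} and \citet{Bronshtein-1975}, and the entropy bound of \citet{Alon-1997}.

\begin{proposition}\label{proposition:classical}
(i) If $\delta\geq1$, then $H(p,\delta)\leq p+1$. If $0<\delta\leq1$, then (ii) $H(p,\delta)\leq C_p\,\delta^{-(p-1)/2}$ and (iii) $\log H(p,\delta)\leq C\delta^{-2}\log^2((p+1)/\delta)$.
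\end{proposition}

For $\delta\leq p^{-1/2}$, the bound in (iii) is worse than exponential in $p$. The following theorem shows that the true exponent is $\delta^{-1}$ rather than $\delta^{-2}$.

\begin{theorem}\label{theorem:free}
For $p\geq3$ and $1/(p+1)\leq\delta\leq1$,
\begin{equation*}
\frac14\exp\Bigl(\frac{1}{32\,\delta}\Bigr)\leq H(p,\delta)\leq\exp\Bigl(\frac{L(p)}{\delta}\Bigr),
\end{equation*}
where $L(p):=\exp(C\sqrt{\log p\,\log\log p})=p^{o(1)}$.
\end{theorem}

The upper bound is the hard part. By the pigeonhole principle, a large set has many short signed sums that nearly vanish. We chain $2m$ of them along a cycle, with $m$ about $2/\delta$, to get a relation $x=y+m^{-1}\sum_i\pm v_i+z$ among points $x,y,v_i$ of the set, with a tiny error $z$. This is not yet enough. If the $v_i$ are nearly dependent, then absorbing $z$ within a single simplex may change the coefficients completely. We therefore work at the smallest length at which random sums concentrate near a subspace of low dimension. A Fourier inequality shows that any unwanted dependence would force concentration at a smaller length.

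\section{Outsiders of the $\sigma$-simplicial depth}
\label{section:outsiders}

The link with Section \ref{section:free} is a leave-one-out argument, as used for convex hulls by \citet{Efron-1965}. We assume $n\geq p+1$ throughout.

\begin{proposition}\label{proposition:reduction}
For $p\geq1$ and $\sigma>1$, $\Omega_n(p,\sigma)\leq H(p,\delta)/(n+1)$.
\end{proposition}

Together with Proposition \ref{proposition:classical}, this gives the rate $1/n$ for every $\sigma>1$. No density, moment or symmetry is required.

\begin{remark}
In supervised classification, the problematic test points are those of depth zero in every class. Such a point is in particular an outsider of its own class. Hence, if each class has at least $n$ training data, all the upper bounds below hold for the probability of this event.
\end{remark}

\subsection{Outsiders in fixed dimension}

The next result identifies the smallest enlargement that is of use.

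\begin{theorem}\label{theorem:fixed}
For $p\geq2$ and $1<\sigma\leq2$,
\begin{equation*}
c_p\min\Bigl\{1,\frac{(\sigma-1)^{-(p-1)/2}}{n}\Bigr\}\leq\Omega_n(p,\sigma)\leq C_p\min\Bigl\{1,\frac{(\sigma-1)^{-(p-1)/2}}{n}\Bigr\}.
\end{equation*}
In particular, for $\sigma_n\in(1,2]$, we have $\Omega_n(p,\sigma_n)\to0$ if and only if $n^{2/(p-1)}(\sigma_n-1)\to\infty$.
\end{theorem}

\citet{Francisci-2019} recommend the smallest $\sigma$ that leaves no outsiders among the points to be classified. Suppose that there are $M$ such points, with $M/n\to0$. By Theorem \ref{theorem:fixed} and a union bound, this rule selects a value at most $1+O_{\mathbb P}((M/n)^{2/(p-1)})$, uniformly over the distributions of the classes.

\subsection{Outsiders in growing dimension}

We turn to the main statistical result, in which the dependence on $p$ is explicit.

\begin{theorem}\label{theorem:high}
For $p\geq3$ and $2\leq\sigma\leq p+2$,
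\begin{equation*}
\frac14\min\Bigl\{1,\frac{\exp(p/(32\sigma))}{n+1}\Bigr\}\leq\Omega_n(p,\sigma)\leq\frac{\exp(4L(p)\,p/\sigma)}{n+1}.
\end{equation*}
\end{theorem}

Fix a level $\beta\in(0,1/4)$ and let $n^*(p,\sigma)$ be the smallest $n\geq p+1$ with $\Omega_n(p,\sigma)\leq\beta$.

\begin{corollary}\label{corollary:sample}
Let $p\to\infty$ and $2\leq\sigma=\sigma(p)\leq p+2$. Then (i) $\log n^*(p,\sigma)=p^{1+o(1)}/\sigma$, and (ii) $\log n^*(p,\sigma)\leq(\log p)^{O(1)}$ if and only if $\sigma\geq p/(\log p)^{O(1)}$.
\end{corollary}

For instance, $\sigma=p^a$ with $0<a<1$ requires $\exp(p^{1-a+o(1)})$ observations. A grid of candidate values of $\sigma$ should therefore reach the order of the dimension. The last result shows that going further gains at most a constant factor in the worst case.

\begin{proposition}\label{proposition:large}
For $p\geq1$ and $\sigma>1$, $\Omega_n(p,\sigma)\geq p/(2(n+1))$. If $\sigma\geq p+2$, then $\Omega_n(p,\sigma)\leq(p+1)/(n+1)$.
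\end{proposition}

All the lower bounds of this section remain valid when the supremum in \eqref{Omega} is restricted to absolutely continuous distributions with compact support.

\section{Concluding remarks}
\label{section:concluding}

We have shown that enlarging the simplices solves the outsider problem for every distribution, and we have measured the cost in data. In fixed dimension, an enlargement that tends to one is enough. In high dimension, the logarithm of the required sample size is $p^{1+o(1)}/\sigma$, which interpolates between exponential sample sizes for bounded $\sigma$ and linear ones at $\sigma=p+2$.

The bounds of Theorem \ref{theorem:free} differ by the factor $L(p)$ in the exponent, and we do not know whether it can be removed. In particular, we do not determine the exact range of $\sigma$ for which polynomially many observations suffice. The constant in $L(p)$ is large, so the upper bound describes a rate and is not meant for numerical use. Finally, the results concern the worst case and the simplex enlarged depth. We have not treated the distribution enlarged depth of \citet{Francisci-2019}.

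\clearpage
\begin{center}
{\large\bf SUPPLEMENTARY MATERIAL}
\end{center}

\setcounter{section}{0}
\renewcommand{\thesection}{\Alph{section}}

\section{Proofs}

We write $\norm{\cdot}$ for the Euclidean norm and $\dist$ for the Euclidean distance.
\vspace{.3cm}

\begin{proof}[Proposition \ref{proposition:barycentric}]
If $\sum_i\alpha_i=1$, then $\sum_i\alpha_i(\bar x+\sigma(x_i-\bar x))=\sum_i(\sigma\alpha_i-\delta)x_i$. The map $\lambda_i=\sigma\alpha_i-\delta$ is a bijection from the probability vectors onto the vectors with sum one and entries at least $-\delta$.
\end{proof}

The upper bounds use the following normalization. Let $F\subset\R^p$ be $\delta$-free, with at least two points, and let $D-1\leq p$ be the dimension of its affine hull. Choose a simplex of maximal $(D-1)$-dimensional volume with vertices in $F$, and replace each point of $F$ by its barycentric coordinates in this simplex. Then $F$ lies in the hyperplane $\{v\in\R^D:\sum_iv_i=1\}$ and contains the standard basis $e_1,\dots,e_D$. In particular, a linear combination of points of $F$ that equals a point of $F$ is automatically an affine combination.

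By maximality, any $D$ points of $F$ have determinant at most one in absolute value. Completing with basis vectors, we get that
\begin{equation}\label{minors}
\text{every minor of the matrix with columns } F \text{ lies in } [-1,1].
\end{equation}
Thus $F\subset[-1,1]^D$, and $\norm{v}\leq\sqrt D$ on $F$. We set $S:=F\setminus\{e_1,\dots,e_D\}$ and $N:=\abs{S}$.

\begin{lemma}\label{lemma:separation}
Distinct points $x,y\in S$ satisfy $\norm{x-y}_\infty>\delta/2$.
\end{lemma}
\begin{proof}[Lemma \ref{lemma:separation}]
Choose $l$ with $\abs{y_l}=\norm{y}_\infty$. Since the basis does not $\delta$-cover $y$, we have $\abs{y_l}>\delta$. Let $z=x-y$ and $t=z_l/y_l$, so that $x=(1+t)y+\sum_{i\neq l}(z_i-ty_i)e_i$. If $\norm{z}_\infty\leq\delta/2$, then $\abs{t}\leq1/2$ and $\abs{z_i-ty_i}\leq\delta$. Then $x$ is $\delta$-covered by other points of $F$, a contradiction.
\end{proof}

\begin{proof}[Proposition \ref{proposition:classical}]
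(i) If $\delta\geq1$, the basis $\delta$-covers every point of $F$, so $S$ is empty.

(ii) Assume $N\geq2$ and put $h=\delta/\sqrt D<1$. Suppose that $x\in S$ is within distance $h$ of $\conv(S\setminus\{x\})$. Expanding the error in the basis, we write $x$ as a linear combination of $F\setminus\{x\}$ whose coefficients have $\ell_1$-norm at most $1+\delta$. A representation of least $\ell_1$-norm can be chosen with linearly independent support, as a basic solution of a linear program. Its coefficients sum to one, so each is at least $-\delta/2$, which is impossible.

Hence, for each $x\in S$ there is a unit vector $u_x$, parallel to the hyperplane, with $\langle u_x,x-y\rangle>h$ for all $y\in S\setminus\{x\}$. The points $x+u_x$ are at distance one from $Q=\conv S$, and for $x\neq y$
\begin{equation*}
\norm{(x+u_x)-(y+u_y)}^2\geq4\langle x-y,u_x-u_y\rangle>8h .
\end{equation*}
Within the hyperplane, the balls of radius $\sqrt h$ around these points are disjoint. They consist of points whose distance to $Q$ is between $1-\sqrt h$ and $1+\sqrt h$. As $Q$ lies in a ball of radius $\sqrt D$, Steiner's formula and the monotonicity of intrinsic volumes bound the volume of this shell by $C_p\sqrt h$. Therefore $N\leq C_ph^{-(D-2)/2}$, which gives (ii).

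(iii) A set $I$ of coordinates is $t$-shattered by $S$ if there is $a\in\R^I$ such that, for every $s\in\{-1,1\}^I$, some $x\in S$ has $s_i(x_i-a_i)\geq t$ for all $i\in I$. We use the following result of \citet{Alon-1997}; see also \citet[Theorem 12.8]{Anthony-1999}. If the points of $S\subset[-1,1]^D$ are more than $\delta/2$ apart in $\norm{\cdot}_\infty$, and every $c\delta$-shattered set has at most $v\geq1$ elements, then $\log\abs{S}\leq Cv\log^2(2D/\delta)$.

Let $I$ be $t$-shattered. Comparing support functions, the projection of $\conv S$ on $\R^I$ contains $a+[-t,t]^I$. So the projection of $\conv(S\cup-S)$ contains $[-t,t]^I$. By \eqref{minors} and multilinearity, every square matrix of order $\abs I$ with entries $\pm t$ has determinant in $[-1,1]$. The mean of the squared determinant over all signs is $t^{2\abs{I}}\abs{I}!$, whence $\abs{I}\leq e/t^2$. Now (iii) follows from Lemma \ref{lemma:separation}.
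\end{proof}

\subsection{The upper bound in Theorem \ref{theorem:free}}

Lemma \ref{lemma:separation} gives $N\leq(1+4/\delta)^{p+1}$, which suffices for bounded $p$. In this subsection we therefore assume that $p$ exceeds a large absolute constant.

Let $r$ be the least positive integer with $r^{3r^2}\geq p$, and put
\begin{equation*}
K:=r^{3r},\qquad m:=\lceil2/\delta\rceil .
\end{equation*}
Then $2\leq m\leq2(p+1)$, $K^r\geq p$, $K^{1/r}=r^3$ and $\sqrt{\log p}\leq\log K\leq C\sqrt{\log p\log\log p}$. Consequently, $K$ exceeds any fixed power of $r$ or $\log p$, $p$ exceeds any fixed power of $K$, and $e^K$ exceeds any fixed power of $p$. We assume that
\begin{equation}\label{large}
N\geq\exp(mK^9)
\end{equation}
and derive a contradiction. This proves $\log\abs{F}\leq K^{10}/\delta$, which is the desired bound.

Let $\mu$ be the uniform distribution on $S$, $\varphi$ its characteristic function, and $V_1,V_2,\dots$ independent draws from $\mu$. For even $k\geq2$, the sum $T_k:=V_1-V_2+\dots-V_k$ has characteristic function $\abs{\varphi}^k$. Hence, for any Gaussian vector $\xi$ with covariance matrix $\Sigma$,
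\begin{equation}\label{fourier}
\E\abs{\varphi(\xi)}^k\leq\E\exp(-T_k^\top\Sigma\,T_k/2),\quad\text{with equality if }\E\xi=0 .
\end{equation}
For a linear subspace $W\subset\R^D$, let $\Pi_W$ be the orthogonal projection onto the complement $W^\perp$. Define
\begin{equation*}
\varepsilon_k:=\exp(-Kk^{1/r}),\quad\gamma_k:=mK^6k^{-1/r},\quad Z_k(W):=\E\exp\Bigl(-\frac{\dist(T_k,W)^2}{2\varepsilon_k^2}\Bigr).
\end{equation*}
We say that an even $k\geq2$ is \emph{concentrated} if $Z_k(W)\geq\exp(-k\gamma_k)$ for some $W$ with $\dim W\leq mK^2k$. Taking $W=\R^D$, we see that some $k\leq p$ is concentrated. For $k\leq p$,
\begin{equation*}
e^{-K^2}\leq\varepsilon_k\leq e^{-K}\quad\text{and}\quad mK^5\leq\gamma_k\leq mK^6 .
\end{equation*}
From now on, $k$ is the least concentrated integer, and
\begin{equation*}
\varepsilon:=\varepsilon_k,\qquad\gamma:=\gamma_k,\qquad\gamma':=\Bigl(1+\frac1{10r}\Bigr)\gamma,\qquad Z:=Z_k(\{0\}).
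\end{equation*}

\begin{lemma}\label{lemma:scale}
We have $k>K^2$ and $Z\geq\exp(-k\gamma')$.
\end{lemma}
\begin{proof}[Lemma \ref{lemma:scale}]
Let $W$ witness that $k$ is concentrated. Suppose that $k\leq K^2$, so that $\dim W\leq mK^4$. Consider the points of $S$ within distance $\delta/8$ of a given translate of $W$. By Lemma \ref{lemma:separation}, their projections on $W$ are more than $\delta/4$ apart. So there are at most $(1+8\sqrt D/\delta)^{\dim W}\leq\exp(mK^5)$ of them. Conditioning on $V_2,\dots,V_k$ and using \eqref{large},
\begin{equation*}
Z_k(W)\leq\exp(mK^5)/N+\exp(-\delta^2e^{2K}/128)<\exp(-mK^8)\leq\exp(-k\gamma),
\end{equation*}
which is a contradiction.

For the second claim, let $R=k\sqrt D$, so that $\norm{T_k}\leq R$, and let $\Sigma=\varepsilon^{-2}\Pi_W+R^{-2}(I-\Pi_W)$. The density of $\mathbf N(0,\varepsilon^{-2}I)$ is everywhere at least $(\varepsilon/R)^{\dim W}$ times that of $\mathbf N(0,\Sigma)$. Integrating $\abs{\varphi}^k$ and using \eqref{fourier},
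\begin{equation*}
Z\geq(\varepsilon/R)^{\dim W}e^{-1/2}Z_k(W)\geq\exp(-2mK^4k-k\gamma).
\end{equation*}
Finally, $2mK^4\leq\gamma/(10r)$.
\end{proof}

We next record what the minimality of $k$ provides. Let $k_1$ and $k_2$ be the largest even integers not exceeding $k/K$ and $k/2$, respectively. Then $k_1\geq k/(2K)>K/2$ and $k_2\geq k/2-1$. Put
\begin{equation*}
\rho:=\varepsilon_{k_1},\qquad\eta:=\varepsilon_{k_2}\,\rho^{3r+2}.
\end{equation*}
Since $\rho\leq e^{-K}$, any fixed power of $p$ is smaller than $1/\rho$. We use this repeatedly to absorb polynomial factors. From $k_2^{1/r}\leq(1-1/(2r))k^{1/r}$ and $k_1^{1/r}\leq k^{1/r}/r^3$ we obtain $\varepsilon\leq\varepsilon_{k_2}\rho^{r^2/2}$, and thus
\begin{equation}\label{gaps}
\varepsilon\leq\eta\rho^{10},\qquad\gamma_{k_1}\geq r^3\gamma,\qquad\gamma_{k_2}\geq\Bigl(1+\frac1{2r}\Bigr)\gamma .
\end{equation}

We call a subspace $W$ \emph{small} if $\dim W\leq2mk$. In that case $\dim W\leq mK^2k_1$. Let $W$ be small and $\kappa\in\{k_1,k_2\}$. Let $\xi$ be Gaussian, with any mean and with covariance matrix $\nu^2\Pi_W$, where $\nu\geq1/\varepsilon_\kappa$. As $\kappa$ is not concentrated, Jensen's inequality and \eqref{fourier} give
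\begin{equation}\label{spread}
\E\abs{\varphi(\xi)}^j\leq Z_\kappa(W)^{j/\kappa}\leq\exp(-j\gamma_\kappa),\qquad1\leq j\leq\kappa .
\end{equation}
Take $j=2$, $\kappa=k_1$ and $\xi\sim\mathbf N(0,\rho^{-2}\Pi_W)$. By \eqref{fourier}, the left side of \eqref{spread} is then at least $e^{-2}\mu\{v:\dist(v,W)\leq\rho\}^2$. Hence, by \eqref{gaps}, every small $W$ satisfies
\begin{equation}\label{single}
\mu\{v:\dist(v,W)\leq\rho\}\leq e^{-30\gamma}.
\end{equation}

Let $q:=k-3$, which is odd, and let $s_i:=(-1)^i$. We call $w\in\R^D$ \emph{popular} if
\begin{equation*}
g(w):=\E\exp\Bigl(-\frac{1}{2\varepsilon^2}\Bigl\lVert w+\sum_{i=1}^qs_iV_i\Bigr\rVert^2\Bigr)\geq\frac Z2 .
\end{equation*}
The next lemma writes $m(x-y)$ as a signed sum of popular vectors that are robustly independent. Its proof uses dependent random choice \citep[see][]{Fox-2011}.

\begin{lemma}\label{lemma:cycle}
There are points $x\neq y$, $b_1,\dots,b_m$ and $c_1,\dots,c_m$ in $S$ such that, with indices modulo $m$, the vectors
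\begin{equation*}
w_l:=x-b_l+c_l,\qquad w_l':=y-b_{l+1}+c_l,\qquad l=1,\dots,m,
\end{equation*}
are popular and have the following property. In any linear combination $u=t_0y+\sum_{l=1}^m(t_lw_l+t_l'w_l')$, all coefficients are at most $\norm{u}/\rho^3$ in absolute value.
\end{lemma}
\begin{proof}[Lemma \ref{lemma:cycle}]
Let $\xi\sim\mathbf N(0,\varepsilon^{-2}I)$. By Jensen's inequality and Lemma \ref{lemma:scale}, for every $w$,
\begin{equation*}
g(w)=\E\Bigl[e^{\mathrm i\langle\xi,w\rangle}\prod_{i=1}^q\varphi(s_i\xi)\Bigr]\leq\E\abs{\varphi(\xi)}^q\leq Z^{q/k}\leq Ze^{3\gamma'} .
\end{equation*}
On the other hand, $\E g(V_1-V_2+V_3)=Z$. So $V_1-V_2+V_3$ is popular with probability at least $e^{-3\gamma'}/2\geq e^{-4\gamma}$.

For $x,y\in S$, consider the bipartite graph that joins $b\in S$ to $c\in S$ when both $x-b+c$ and $y-b+c$ are popular. By the Cauchy--Schwarz inequality, its density is at least $e^{-8\gamma}$ on average over $x$ and $y$. The pairs with $x=y$ contribute at most $1/N$ to this average. By \eqref{large}, we can thus fix $x\neq y$ for which the density is at least $e^{-9\gamma}$.

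Call a pair $(b,b')$ poor if its common neighbors have $\mu$-measure less than $e^{-20\gamma}$. Let $U$ be the set of neighbors of a random $c\sim\mu$, and let $U_0$ be the set of poor pairs in $U\times U$. Then $\E\mu(U)^2\geq e^{-18\gamma}$ and $\E(\mu\otimes\mu)(U_0)\leq e^{-20\gamma}$. So some $c$ gives
\begin{equation*}
\mu(U)^2-e^\gamma(\mu\otimes\mu)(U_0)\geq e^{-18\gamma}-e^{-19\gamma}\geq e^{-20\gamma}.
\end{equation*}
For this $c$, we have $\mu(U)\geq e^{-10\gamma}$, and the proportion of poor pairs in $U\times U$ is at most $e^{-\gamma}$.

Draw $b_1,\dots,b_m$ independently and uniformly from $U$. By \eqref{single}, with probability at least $1-me^{-\gamma}-me^{-20\gamma}>0$, no pair $(b_l,b_{l+1})$ is poor and each $b_l$ is at distance more than $\rho$ from the span of $x$, $y$ and the other $b$'s. Fix such a choice. Then draw each $c_l$, independently and uniformly, among the common neighbors of $b_l$ and $b_{l+1}$. By \eqref{single}, with probability at least $1-me^{-10\gamma}>0$, each $c_l$ is at distance more than $\rho$ from the span of $x$, $y$, all the $b$'s and the other $c$'s. Fix such a choice too. All the $w_l$ and $w_l'$ are then popular.

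It remains to bound the coefficients of
\begin{equation*}
u=Ax+By-\sum_l(t_{l+1}+t_l')b_{l+1}+\sum_l(t_l+t_l')c_l,
\end{equation*}
where $A=\sum_{l=1}^mt_l$ and $B=t_0+\sum_{l=1}^mt_l'$. The choice of the $c$'s gives $\abs{t_l+t_l'}\leq\norm{u}/\rho$. After subtracting the last sum, the choice of the $b$'s gives $\abs{t_{l+1}+t_l'}\leq p^C\norm{u}/\rho^2$. It follows that $\norm{Ax+By}\leq p^C\norm{u}/\rho^2$. Now $A+B$ is the sum of the coordinates of $Ax+By$, and $A(x-y)=(Ax+By)-(A+B)y$ with $\norm{x-y}>\delta/2$. Hence $\abs A$ and $\abs B$ are at most $p^C\norm{u}/\rho^2$. The same holds for $t_{l+1}-t_l=(t_{l+1}+t'_l)-(t_l+t'_l)$. Since $t_1,\dots,t_m$ sum to $A$, it holds for each of them, and then for each $t_l'$ and for $t_0$. We conclude because $p^C\leq1/\rho$.
\end{proof}

For popular $w$, let $Q_w$ be the distribution on $S^q$ whose density with respect to $\mu^{\otimes q}$ is $g(w)^{-1}\exp(-\norm{w+\sum_is_iv_i}^2/(2\varepsilon^2))$. The following lemma is the core of the argument. It says that a draw from $Q_w$ satisfies the intended relation and no other, even modulo a small subspace. The Fourier estimate is in the spirit of \citet{Halasz-1977}. The separate treatment of sparse and dense coefficient vectors follows an idea from random matrix theory \citep{Rudelson-2008}.

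\begin{lemma}\label{lemma:block}
Let $w$ be popular and $W$ small. With probability at least $1-1/(4m)$, a draw $(v_1,\dots,v_q)$ from $Q_w$ satisfies
\begin{itemize}
\item[(a)] $\norm{w+\sum_is_iv_i}\leq\varepsilon/\rho$, and
\item[(b)] $\dist(\sum_ia_is_iv_i,W)\geq\eta\norm{a}_\infty$ for every $a\in\R^q$ whose entries have median zero.
\end{itemize}
\end{lemma}
\begin{proof}[Lemma \ref{lemma:block}]
Part (a) fails with probability at most $(2/Z)\exp(-1/(2\rho^2))$. This is below $1/(8m)$, since $\log(1/Z)\leq k\gamma'\leq p^3$. We prove (b) in three steps.

\emph{Step 1: reduction to finitely many vectors.} For $l=0,\dots,r$, let $\theta_l=\rho^{3l}$ and $\tau_l=\rho\,\theta_l\,\varepsilon_{\kappa(l)}$, where $\kappa(l)=k_1$ for $l<r$ and $\kappa(r)=k_2$. Thus $\rho\tau_l=\theta_{l+1}$ for $l<r$, and $\rho\tau_l\geq\rho\tau_r=\eta$ for all $l$. A \emph{test} is a triple $(l,j,\tilde a)$ such that
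\begin{itemize}
\item $1\leq j\leq\kappa(l)$, and $j\geq K/4$ if $l=r$;
\item the entries of $\tilde a\in[-1,1]^q$ are multiples of $\rho\tau_l$, and at most $4Kj$ of them are nonzero;
\item the $j$ largest entries of $\tilde a$ exceed all the others by at least $2\rho\theta_l$.
\end{itemize}
We claim that, if (b) fails, then some test satisfies
\begin{equation}\label{test}
\dist\Bigl(\sum_i\tilde a_is_iv_i,W\Bigr)\leq\tau_l .
\end{equation}
Let $a$ violate (b), with $\norm{a}_\infty=1$, and let $J_l$ be the number of $i$ with $\abs{a_i}\geq\theta_l$. If $J_r>k_1$, take $l=r$. Otherwise $1\leq J_0\leq\dots\leq J_r\leq k_1\leq K^r$, and we take $l<r$ with $J_{l+1}\leq KJ_l$. Obtain $\tilde a$ by rounding each $a_i$ towards zero to a multiple of $\rho\tau_l$. The left side of \eqref{test} is then at most $\eta+q\sqrt D\rho\tau_l\leq\tau_l$.

The vector $\tilde a$ has median zero. Replacing $a$ by $-a$ if necessary, at least $J_l/2$ of its entries are at least $\theta_l/2$. Sort the entries that lie between the median and the smallest of these. Two consecutive ones differ by at least $\theta_l/(2q)\geq2\rho\theta_l$. Let $j$ be the number of entries above this gap. They are positive, so $J_l/2\leq j\leq(q-1)/2\leq k_2$. If $l<r$, then $\tilde a$ has $J_{l+1}\leq2Kj$ nonzero entries, and $j\leq J_{l+1}\leq k_1$. If $l=r$, then $j>k_1/2\geq k/(4K)>K/4$, and so $q\leq4Kj$. In both cases $(l,j,\tilde a)$ is a test.

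\emph{Step 2: the probability of \eqref{test} for a fixed test.} Write $\tau=\tau_l$ and $\kappa=\kappa(l)$. Let $\xi\sim\mathbf N(0,\varepsilon^{-2}I)$ and $\zeta\sim\mathbf N(0,\tau^{-2}\Pi_W)$ be independent, and put $\xi_i=\xi+\tilde a_i\zeta$. As $w$ is popular, the $Q_w$-probability of \eqref{test} is at most $2e^{1/2}\Psi/Z$, where
\begin{equation*}
\begin{split}
\Psi&:=\E\exp\Bigl(-\frac{\norm{w+\sum_is_iV_i}^2}{2\varepsilon^2}-\frac{\norm{\Pi_W\sum_i\tilde a_is_iV_i}^2}{2\tau^2}\Bigr)\\
&=\E\Bigl[e^{\mathrm i\langle\xi,w\rangle}\prod_{i=1}^q\varphi(s_i\xi_i)\Bigr]\leq\E\prod_{i=1}^q\abs{\varphi(\xi_i)} .
\end{split}
\end{equation*}
Apply the inequality of arithmetic and geometric means to the $j$ factors with the largest $\tilde a_i$ and, separately, to the other $q-j$ factors. This gives
\begin{equation*}
\Psi\leq\max_{i,i'}\ \E\bigl[\abs{\varphi(\xi_i)}^j\abs{\varphi(\xi_{i'})}^{q-j}\bigr],
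\end{equation*}
where the maximum is over the pairs with $\tilde a_i-\tilde a_{i'}\geq2\rho\theta_l$.

Fix such a pair. Given $\xi_{i'}$, the vector $\zeta$ is Gaussian with covariance matrix $(\tau^2+\tilde a_{i'}^2\varepsilon^2)^{-1}\Pi_W$. Since $\varepsilon\leq\tau$, the vector $\xi_i=\xi_{i'}+(\tilde a_i-\tilde a_{i'})\zeta$ is conditionally Gaussian with covariance matrix $\nu^2\Pi_W$, where $\nu\geq2\rho\theta_l/(\sqrt2\,\tau)\geq1/\varepsilon_\kappa$. By \eqref{spread}, the conditional mean of $\abs{\varphi(\xi_i)}^j$ is at most $\exp(-j\gamma_\kappa)$. Moreover, the covariance matrix of $\xi_{i'}$ dominates $\varepsilon^{-2}I$. So \eqref{fourier} and Jensen's inequality give $\E\abs{\varphi(\xi_{i'})}^{q-j}\leq Z^{(q-j)/k}$. By Lemma \ref{lemma:scale}, the probability of \eqref{test} is therefore at most
\begin{equation*}
4\exp(-j\gamma_\kappa)\,Z^{-(j+3)/k}\leq4\exp\bigl(-j\gamma_\kappa+(j+3)\gamma'\bigr).
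\end{equation*}
By \eqref{gaps}, the quantity $j\gamma_\kappa-(j+3)\gamma'$ is at least $j\gamma(r^3-5)$ if $l<r$. It is at least $2j\gamma/(5r)-4\gamma$ if $l=r$, and then $j\geq K/4\geq20r$. In both cases it is at least $j\gamma/(5r)\geq jmK^4$.

\emph{Step 3: the union bound.} Given $l$ and $j$, the vector $\tilde a$ is described by $4Kj$ pairs consisting of a position and a value. There are at most $3/\eta$ possible values, and $\eta\geq\varepsilon\geq e^{-K^2}$. So there are at most $(3q/\eta)^{4Kj}\leq\exp(8K^3j)$ choices of $\tilde a$. Thus (b) fails with probability at most
\begin{equation*}
4(r+1)\sum_{j\geq1}\exp\bigl(-j(mK^4-8K^3)\bigr)\leq\frac1{8m}.
\end{equation*}
\end{proof}

\begin{proof}[Theorem \ref{theorem:free}, upper bound]
Take the points of Lemma \ref{lemma:cycle} and write $w_{m+l}:=w_l'$ for $l=1,\dots,m$. For $h=1,\dots,2m$, draw independent blocks $(v_{h,1},\dots,v_{h,q})$ from $Q_{w_h}$. Let $W_h$ be the span of $x$, $y$, the $b$'s, the $c$'s and all the blocks other than the $h$-th. This subspace is independent of the $h$-th block, and it is small because $2m+2+(2m-1)q\leq2mk$. By Lemma \ref{lemma:block} and a union bound, we can fix the blocks so that (a) and (b) hold for every $h$, with $w=w_h$ and $W=W_h$. Let
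\begin{equation*}
z_h:=w_h+\sum_is_iv_{h,i},\qquad\text{so that}\quad\norm{z_h}\leq\varepsilon/\rho .
\end{equation*}
Applying (b) to the coordinate vectors shows that $v_{h,i}\notin W_h$. In particular, no $v_{h,i}$ equals $x$.

We claim that
\begin{equation}\label{conditioning}
u=t_0y+\sum_{h,i}a_{h,i}s_iv_{h,i}\quad\text{implies}\quad\abs{t_0},\abs{a_{h,i}}\leq\frac{\norm u}{\eta\rho^5}.
\end{equation}
Let $t_h$ be the median of $a_{h,1},\dots,a_{h,q}$. Put $a'_{h,i}=a_{h,i}-t_h$ and $u_h=\sum_ia'_{h,i}s_iv_{h,i}$. Then
\begin{equation*}
u^*:=u-\sum_{h=1}^{2m}t_hz_h=t_0y-\sum_{h=1}^{2m}t_hw_h+\sum_{h=1}^{2m}u_h .
\end{equation*}
Since $u^*-u_h\in W_h$, property (b) gives $\lvert a'_{h,i}\rvert\leq\norm{u^*}/\eta$. Therefore
\begin{equation*}
\Bigl\lVert t_0y-\sum_{h=1}^{2m}t_hw_h\Bigr\rVert\leq\Bigl(1+\frac{2mq\sqrt D}{\eta}\Bigr)\norm{u^*}\leq\frac{\norm{u^*}}{\eta\rho},
\end{equation*}
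and Lemma \ref{lemma:cycle} gives $\abs{t_h}\leq\norm{u^*}/(\eta\rho^4)$ for $h=0,\dots,2m$. By \eqref{gaps},
\begin{equation*}
\norm{u^*}\leq\norm u+\frac{2m\varepsilon}{\eta\rho^5}\norm{u^*}\leq\norm u+\frac12\norm{u^*}.
\end{equation*}
So $\norm{u^*}\leq2\norm u$, and \eqref{conditioning} follows. In particular, $y$ and the $v_{h,i}$ form a linearly independent family $\mathcal B$ of $2mq+1$ points of $S$.

Since $\sum_{l=1}^m(w_l-w_{m+l})=m(x-y)$, we have, for suitable signs,
\begin{equation}\label{relation}
x=y+\frac1m\sum_{h,i}\pm v_{h,i}+z,\qquad\norm z\leq2\varepsilon/\rho .
\end{equation}
It remains to absorb $z$. In the matrix with columns $\mathcal B$, choose a set $I$ of $\abs{\mathcal B}$ rows whose minor has maximal absolute value. By Cramer's rule, every row is a combination of these rows with coefficients in $[-1,1]$. Let $u$ be the vector in the span of $\mathcal B$ that agrees with $z$ on the coordinates in $I$. Then $\norm u_\infty\leq D\norm z$. By \eqref{conditioning} and \eqref{gaps}, the coefficients of $u$ in $\mathcal B$ are at most $2D^{3/2}\rho^4\leq\delta/2$ in absolute value. The vector $z-u$ is a combination of the $e_i$ with $i\notin I$, with coefficients at most $(D+1)\norm z\leq\delta$ in absolute value.

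Substitute $z=u+(z-u)$ in \eqref{relation}. This expresses $x$ as a combination of the $D\leq p+1$ points of $\mathcal B\cup\{e_i:i\notin I\}\subset F\setminus\{x\}$. As $1/m\leq\delta/2$, all the coefficients are at least $-\delta$. This contradicts that $F$ is $\delta$-free, so \eqref{large} is false.
\end{proof}

\subsection{The results of Section \ref{section:outsiders} and the lower bounds}

\begin{proof}[Proposition \ref{proposition:reduction}]
Call $i\in\{0,\dots,n\}$ exposed if $X_i$ lies in no enlarged simplex built on $p+1$ of the other $n$ observations. If the other observations $\delta$-cover $X_i$, then $i$ is not exposed; this follows from Proposition \ref{proposition:barycentric} after adding vertices with coefficient zero. Hence the observations with exposed indices are distinct and form a $\delta$-free set, so there are at most $H(p,\delta)$ of them. By exchangeability, the index $0$ is exposed with probability at most $H(p,\delta)/(n+1)$.
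\end{proof}

For the lower bounds we fix $n$ and $\delta$ and let the dimension vary. Let $\omega(d)$ be the supremum, over the absolutely continuous and compactly supported distributions on $\R^d$, of the probability that $X_0$ is not $\delta$-covered by $\{X_1,\dots,X_n\}$. Here covering uses at most $d+1$ points. The observations are almost surely distinct, so Proposition \ref{proposition:barycentric} gives $\Omega_n(p,\sigma)\geq\omega(p)$. The next lemma uses exponentially stretched coordinates, as in the constructions of \citet{Bukh-2010}.

\begin{lemma}\label{lemma:lift}
For $d\geq1$, (i) $\omega(d+1)\geq\omega(d)$ and (ii) $\omega(d)\geq1-(1-1/(n+1))^d$.
\end{lemma}
\begin{proof}[Lemma \ref{lemma:lift}]
(i) Let the $X_i$ be drawn from an admissible distribution on $\R^d$. Let the $Y_i$ be uniform on $[0,1]$ and independent of each other and of the $X_i$. For $A>0$, the vectors $X_i^A=(X_i,e^{AY_i})$ have an admissible distribution on $\R^{d+1}$.

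Fix an outcome in which the $X_i$ are distinct and the $Y_i$ are distinct. Suppose that $X_0^A$ is $\delta$-covered by the other $X_i^A$ for a sequence $A\to\infty$. The coefficients are bounded, since they are at least $-\delta$ and sum to one. Along a subsequence, the set $I$ of at most $d+2$ indices in use is constant and the coefficients converge. Divide the equation for the last coordinate by the largest $e^{AY_i}$ with $i\in I\cup\{0\}$, and pass to the limit. The maximizing index cannot be $0$, and its coefficient tends to zero. So $X_0$ is $\delta$-covered by at most $d+1$ of the other $X_i$. Equivalently, if $X_0$ is not covered, then $X_0^A$ is not covered for any large $A$. Fatou's lemma gives (i).

(ii) Let the $d$ coordinates be independent copies of $e^{AY}$, with $Y$ uniform on $[0,1]$. If $X_0$ is the largest observation in some coordinate then, as in (i), it is not covered for any large $A$. This event does not depend on $A$ and has the stated probability.
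\end{proof}

\begin{lemma}\label{lemma:clusters}
Let $2d\delta\leq\theta\leq1$. If there are unit vectors $u_1,\dots,u_M\in\R^d$ with pairwise inner products at most $1-\theta$, then $\omega(d)\geq e^{-1}\min\{1,M/(n+1)\}$.
\end{lemma}
\begin{proof}[Lemma \ref{lemma:clusters}]
Let $t=\theta^2/8$ and $\varrho=1/\max\{M,n+1\}$. Spread mass $\varrho$ uniformly on the ball of radius $t$ around each $u_j$, and the remaining mass on the ball of radius $t$ around the origin. With probability $M\varrho(1-\varrho)^n\geq M\varrho/e$, the point $X_0$ falls in the ball around some $u_j$ and no other observation does. Then $\langle u_j,X_0\rangle\geq1-t$, while $-1-t\leq\langle u_j,X_i\rangle\leq1-\theta+t$ for $i\geq1$. In a $\delta$-covering, the negative coefficients have total size at most $d\delta\leq\theta/2$. Every covered point $x$ thus satisfies
\begin{equation*}
\langle u_j,x\rangle\leq\Bigl(1+\frac\theta2\Bigr)(1-\theta+t)+\frac\theta2(1+t)\leq1-\frac{\theta^2}2+2t<1-t ,
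\end{equation*}
and so $X_0$ is not covered.
\end{proof}

\begin{proof}[Proposition \ref{proposition:large}]
By Lemma \ref{lemma:lift} (ii), $\omega(p)\geq1-e^{-p/(n+1)}\geq p/(2(n+1))$. If $\sigma\geq p+2$, then $\delta\geq1$, and the upper bound follows from Propositions \ref{proposition:classical} (i) and \ref{proposition:reduction}.
\end{proof}

\begin{proof}[Theorem \ref{theorem:fixed}]
The upper bound follows from Propositions \ref{proposition:classical} (ii) and \ref{proposition:reduction}. For $\sigma>3/2$, the lower bound follows from $\omega(p)\geq p/(2(n+1))$. For $\sigma\leq3/2$, apply Lemma \ref{lemma:clusters} with $d=p$, $\theta=2(\sigma-1)$ and a maximal family $u_1,\dots,u_M$. By maximality, the balls of radius $\sqrt{2\theta}$ around the $u_j$ cover the unit sphere, so $M\geq c_p\theta^{-(p-1)/2}$.
\end{proof}

\begin{proof}[Theorem \ref{theorem:high} and of the lower bound in Theorem \ref{theorem:free}]
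The range $2\leq\sigma\leq p+2$ corresponds to $1/(p+1)\leq\delta\leq1$, and in it $p/\sigma\leq1/\delta\leq4p/\sigma$. The upper bound in Theorem \ref{theorem:high} thus follows from Proposition \ref{proposition:reduction} and the upper bound in Theorem \ref{theorem:free}. For the lower bound, it suffices to show that
\begin{equation}\label{lower}
\omega(p)\geq\frac14\min\Bigl\{1,\frac{\exp(1/(32\delta))}{n+1}\Bigr\}.
\end{equation}
Let $d=\lfloor1/(4\delta)\rfloor\leq p$. If $d=0$, then $\exp(1/(32\delta))<2$, and \eqref{lower} follows from $\omega(p)\geq p/(2(n+1))$. If $d\geq1$, take a maximal family of unit vectors $u_1,\dots,u_M\in\R^d$ with pairwise inner products at most $1/2$. The caps $\{u:\langle u,u_j\rangle\geq1/2\}$ cover the unit sphere, and each has normalized measure at most $e^{-d/8}$ \citep[Lemma 2.2]{Ball-1997}. Hence $M\geq e^{d/8}\geq e^{-1/8}\exp(1/(32\delta))$. Lemma \ref{lemma:clusters} with $\theta=1/2$ and Lemma \ref{lemma:lift} (i) now give \eqref{lower}, because $e^{-9/8}>1/4$.

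Comparing \eqref{lower} with Proposition \ref{proposition:reduction} for large $n$ gives the lower bound in Theorem \ref{theorem:free}.
\end{proof}

\begin{proof}[Corollary \ref{corollary:sample}]
As $\beta<1/4$, Theorem \ref{theorem:high} gives $n^*+1\geq\exp(p/(32\sigma))$. Proposition \ref{proposition:reduction} gives $n^*\leq p+1+H(p,\delta)/\beta$. Bounding $H(p,\delta)$ by Theorem \ref{theorem:free} yields (i), and bounding it by Proposition \ref{proposition:classical} (iii) yields (ii).
\end{proof}

\end{document}
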